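# REGRESSION UNDER DERIVATIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

## MINIMAX RATES FOR EVERY UNIVARIATE DESIGN AND EVERY WEIGHTED SOBOLEV NORM OF LOWER ORDER

(Abbreviated Title: REGRESSION UNDER DERIVATIVE BOUNDS)

*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20, 62G20, 62G35.

*Key words and phrases.* Nonparametric regression, polynomial regression, arbitrary design, minimax risk, Sobolev norm, M-estimator, selector process.

## SUMMARY

A univariate regression function is estimated by minimizing a convex objective over the functions whose derivatives of orders $0,\dots,m$ are bounded by $B$. The true function is assumed to satisfy this bound with a fixed margin. The objective is assumed to have quadratic curvature in mean and sub-Gaussian increments, and the iid errors to satisfy a Kullback–Leibler condition.

We show that this one estimator attains the minimax risk, up to a constant, for every design, every derivative of order below $m$, and every solid seminorm. Solid seminorms include all weighted $L^q$ norms, $1\le q\le\infty$. The constant does not depend on the sample size, the design, or the norm. On $[0,1]$, for $m\ge2$ and a Lipschitz objective, the minimization may be confined to polynomials of any degree exceeding a multiple of $\sqrt{n\log n}$. A bounded-influence M-estimator illustrates the results under beta, gamma, and Gaussian designs.

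## 1. Introduction.

Consider the model

$$y_t=g^o(x_t)+e_t,\qquad 1\le t\le n,$$

in which the errors are iid, $g^o$ has $m\ge1$ bounded derivatives, and the $x_t$ lie in an interval $\mathcal X$ equal to $[0,1]$, $[0,\infty)$, or $\mathbb R$. The design points are arbitrary: they may repeat, cluster, or leave gaps. If they are random, we take them to be independent of the errors and condition on them. We wish to estimate the derivatives $D^\ell g^o$, $0\le\ell<m$, as accurately as the design permits, in whatever weighted norm an application requires.

Wolfinger and Gallant (1989) studied this problem for beta designs. They minimized a general objective over polynomials in a Sobolev ellipsoid containing $g^o$ in its interior, and obtained almost sure rates in a weighted Sobolev norm. Their rates fall well short of those of Cox (1988) for least squares, a loss they attributed to the generality of the objective. Their Remark 1.1 asks for a theory covering other designs. Their Remark 5.1 observes that compactness arguments, such as that of Elbadawi, Gallant, and Souza (1983), seem to give only consistency in a norm of lower order.

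We show that when compactness is imposed through bounds on the derivatives, the estimator is optimal up to a constant in all weighted norms of lower order at once. This holds for every design and for a wide class of objectives.

Existing results restrict the design or fix the loss in advance. Unconstrained series estimators need the degree to stay below a ceiling that depends on the design (Newey, 1997; Belloni et al., 2015; Xu and Zhang, 2024). With a regular design, spline and wavelet series attain the uniform rate of Stone (1982); see Chen and Christensen (2015). Gaïffas (2005) finds pointwise rates where the design density vanishes or explodes. For one linear functional and Gaussian errors, Donoho (1994) gives a nearly minimax affine estimator under any design, but it is built for that functional and loss.

Rates for constrained M-estimators in integral norms go back to Nemirovskii, Polyak, and Tsybakov (1985); see also Shen and Wong (1994). The work closest to ours is Schmidt-Hieber and Zamolodtchikov (2024). They prove that least squares over Lipschitz functions has the optimal rate in a weighted uniform norm, assuming Gaussian errors, a doubling design, and the same kind of margin as here. They also note that a kernel estimator needs different bandwidths for the $L^2$ and uniform norms. Local perturbation, their method, is also used to obtain uniform rates for least squares in the preprint arXiv:2612.09358. We know of no earlier optimality result whose constant is free of both the design and the norm.

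We now fix the framework. For $g$ with $D^{m-1}g$ Lipschitz, put

$$\|g\|_{m,\infty}=\max_{0\le k\le m}\ \operatorname*{ess\,sup}_{\mathcal X}|D^kg|,\qquad \mathcal G(B)=\{g:\|g\|_{m,\infty}\le B\}.$$

The estimator $\hat g$ solves, exactly or nearly, the problem

$$\underset{g\in\mathcal G(B)}{\text{minimize:}}\quad\sum_{t=1}^n s(y_t,x_t,g(x_t)).\tag{1.1}$$

We assume $g^o\in\mathcal G((1-\delta)B)$ for some $\delta\in(0,1/2]$.

A *solid seminorm* is a functional

$$N(f)=\sup_{\lambda\in\Lambda}\int|f|\,d\lambda,$$

where $\Lambda$ is any nonempty family of $\sigma$-finite Borel measures on $\mathcal X$. The value $\infty$ is allowed. Examples are the absolute value at a point, the $L^q$ norm of any such measure, weighted uniform norms, and Orlicz norms. Such an $N$ is monotone and subadditive, respects increasing limits, and satisfies $N(E|f|)\le EN(f)$.

For given $\ell$, $N$, design, and error law, the minimax risk is

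$$\mathcal R=\inf_{\tilde f}\ \sup_{g\in\mathcal G((1-\delta)B)}E_g\,N(\tilde f-D^\ell g).$$

The competitor $\tilde f$ may be tailored to all four. Under the conditions on the objective and errors listed in Section 2, our main theorem gives

$$E\,N(D^\ell\hat g-D^\ell g^o)\le C\,\mathcal R,\qquad 0\le\ell<m,$$

with $C$ independent of $n$, the design, and $N$.

REMARK 1.1. The set $\mathcal G(B)$ is not the ellipsoid of Wolfinger and Gallant. It bounds the derivatives uniformly rather than in weighted mean square. We treat one regressor and integer $m$, and we take $m$ and $B$ as given. The margin costs nothing in rate: to estimate over $\mathcal G(B_0)$, solve (1.1) with $B=2B_0$.

EXAMPLE (M-estimator). Let $s$ be a multiple of $\rho(y-g)$, where $\rho(u)=\log\cosh(u/2)$. Assume $E\rho'(e)=0$; no moments are required. Let the $x_t$ be iid with a beta, gamma, or Gaussian density $\beta$ having support $\mathcal X$. Put $\alpha=(m-\ell)/(2m+1)$. Then, for each $\ell<m$,

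$$\Big\{\int(D^\ell\hat g-D^\ell g^o)^2\beta\,dx\Big\}^{1/2}=O(n^{-\alpha})\quad\text{a.s.}\tag{1.2}$$

On any set where $\beta$ is bounded away from zero, the same estimator satisfies

$$\sup|D^\ell\hat g-D^\ell g^o|=O[(\log n/n)^{\alpha}]\quad\text{a.s.}\tag{1.3}$$

For beta designs and $m\ge2$, both statements remain true when (1.1) is solved over the polynomials in $\mathcal G(B)$ of degree less than $p_n$, provided $p_n^2/(n\log n)\to\infty$. There is no upper limit on $p_n$.

The norms in (1.2) of orders $0$ and $\ell$ together dominate the norm used by Wolfinger and Gallant. For $m=3$ and $\ell=2$ they report the exponent $11/244$, with eight error moments. Here the exponent is $1/7$, which is Cox's mean square exponent for least squares.

Section 2 gives the assumptions and Section 3 the results. Section 4 establishes the claims of the example. Section 5 proves the main theorems, and the Appendix proves an approximation lemma.

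## 2. The assumptions.

Assumptions S1–S4 concern the objective and the errors. Assumptions P1–P2 concern the parameter space and the estimator. Define

$$s_t(z)=s(y_t,x_t,g^o(x_t)+z)-s(y_t,x_t,g^o(x_t)),\qquad \xi_t(z)=s_t(z)-Es_t(z).$$

ASSUMPTION S1. The function $s(y,x,\cdot)$ is finite and convex.

ASSUMPTION S2. For $|z|\le2B$, $s_t(z)$ is integrable and $Es_t(z)\ge z^2$.

ASSUMPTION S3. There is $\sigma>0$ such that, for $|z|,|z'|\le2B$ and all real $a$,

$$E\exp\{a[\xi_t(z)-\xi_t(z')]\}\le\exp\{a^2\sigma^2(z-z')^2/2\}.$$

ASSUMPTION S4. The errors have a density $f_e$, and for some $A\ge1$,

$$\int f_e(y-z)\log\frac{f_e(y-z)}{f_e(y)}\,dy\le Az^2/\sigma^2,\qquad |z|\le B.$$

REMARK 2.1. The coefficient one in S2 is a normalization of $s$. Assumption S4 is used only to bound $\mathcal R$ from below. It holds for normal, logistic, Laplace, and Student errors, including the Cauchy.

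ASSUMPTION P1. $\|g^o\|_{m,\infty}\le(1-\delta)B$, where $0<\delta\le1/2$.

ASSUMPTION P2. The estimator $\hat g$ is measurable and lies in $\mathcal G(B)$. Its objective value exceeds the infimum in (1.1) by at most $\sigma^2$.

## 3. Statement of the main results.

Two lemmas take the place of all conditions on the design. In both, $J\subset\mathcal X$ is a compact interval and $\|v\|^2=\sum_t a_tv(x_t)^2$, where $a_t\ge0$ and $a_t=0$ for $x_t\notin J$. Let $\mu_k$ be the least value of $\|P\|$ over monic polynomials of degree $k$. A minimizer can be chosen with all its zeros in $J$, because moving a zero to the nearest point of $J$ does not increase $|P|$ on $J$.

LEMMA 3.1. *If $v\in C^k(J)$ and $|D^kv|\ge b$ on $J$, then $\|v\|\ge b\mu_k/k!$.*

PROOF. We use the determinant calculation behind Heine's formula (Szegő, 1975). Merge repeated design points. If fewer than $k+1$ points carry weight, then $\mu_k=0$. Otherwise, by the Cauchy–Binet formula, the Gram determinant of $1,x,\dots,x^{k-1},v$ equals

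$$\sum_T a_T\,V_T^2\,v[T]^2 .$$

Here $T$ runs over sets of $k+1$ points, $a_T$ is the product of their weights, $V_T$ is their Vandermonde determinant, and $v[T]$ is the divided difference. We have $|v[T]|\ge b/k!$, while $x^k$ has divided difference one.

Divide by the Gram determinant of $1,\dots,x^{k-1}$. The distance from $v$ to the polynomials of degree below $k$ is then at least $b/k!$ times the corresponding distance for $x^k$, which is $\mu_k$. ∎

LEMMA 3.2. *If $B|J|\mu_{m-1}\le C_0a$, then for $0<\epsilon\le1$ the set $\{v\in\mathcal G(2B):\|v\|\le a\}$ is covered by $\exp(C/\epsilon)$ balls of radius $\epsilon a$, where $C=C(m,C_0)$.*

PROOF. Let $P$ attain $\mu_{m-1}$, with zeros $z_1,\dots,z_{m-1}\in J$, and fix $z_0\in J$. Newton's interpolation formula gives $v=\pi+Pf$, where $\deg\pi\le m-1$ and

$$f(x)=v[z_1,\dots,z_{m-1},x]-v[z_1,\dots,z_{m-1},z_0].$$

By the Hermite–Genocchi formula, $f$ has Lipschitz constant at most $2B$. Hence $\|Pf\|\le2C_0a$ and $\|\pi\|\le(1+2C_0)a$.

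The polynomials $\pi$ thus lie in a ball of a space of dimension at most $m$. The functions $f$ are covered by $\exp(C/\epsilon)$ uniform balls of radius $\epsilon B|J|$ (Kolmogorov and Tihomirov, 1959). Since $\|P(f-f')\|\le\mu_{m-1}\sup_J|f-f'|$, the two covers combine. ∎

Define the empirical seminorm and two moduli of continuity:

$$\|v\|_n^2=\sigma^{-2}\sum_t v(x_t)^2,$$

$$\Omega(\tau)=\sup N(D^\ell v),\qquad \omega(x,\tau)=\sup|D^\ell v(x)|.$$

Both suprema are over $v\in\mathcal G(B)$ with $\|v\|_n^2\le\tau$. By scaling, multiplying $\tau$ by $a\ge1$ multiplies either modulus by at most $\sqrt a$.

THEOREM 3.3. *Under Assumptions S1–S4 and P1–P2 there is a constant $C=C(m,\delta,A)$ with the following property. For every $n$, every design, every $0\le\ell<m$, every solid seminorm $N$, and every $\tau\ge1$,*

$$P\big\{N(D^\ell\hat g-D^\ell g^o)>C[\mathcal R+\Omega(\tau)]\big\}\le e^{-\tau}.$$

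*Moreover, $\Omega(\tau)\le C\sqrt\tau\,\mathcal R$ and*

$$E\,N(D^\ell\hat g-D^\ell g^o)\le C\,\mathcal R .$$

COROLLARY. *Let $|||g|||=\sum_{\ell<m}N_\ell(D^\ell g)$ for any solid seminorms $N_\ell$. If the assumptions hold, with the same $\sigma$, at every $g^o\in\mathcal G((1-\delta)B)$, then*

$$\sup_{g^o}E\,|||\hat g-g^o|||\le mC\,\inf_{\tilde g}\sup_{g^o}E\,|||\tilde g-g^o|||,$$

*where both suprema are over that class.*

PROOF. The minimax risk of each summand is at most that of the sum. ∎

The next theorem gives bounds that can be computed from the design. It does not need S4.

THEOREM 3.4. *Assume S1–S3 and P1–P2, and let $0\le\ell<m$ and $\tau\ge1$.*

*(i) If $N$ is the $L^q$ norm of a $\sigma$-finite measure, $1\le q<\infty$, then with probability at least $1-e^{-\tau}$,*

$$N(D^\ell\hat g-D^\ell g^o)\le C(m,\delta,q)\,[N(\omega(\cdot,1))+\Omega(\tau)].$$

*In particular, at a fixed point $x$ the bound is $C\omega(x,\tau)$.*

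*(ii) With probability at least $1-e^{-\tau}$, simultaneously for all $x\in\mathcal X$,*

$$|D^\ell\hat g(x)-D^\ell g^o(x)|\le C(m,\delta)\,\omega\big(x,\ \tau+\log(n+nB^2/\sigma^2)\big).$$

We turn to polynomials.

LEMMA 3.5. *Let $\mathcal X=[0,1]$, $m\ge2$, and $p\ge2$. Every $g\in\mathcal G(B)$ is within uniform distance $C_mBp^{-2}\log p$ of a polynomial in $\mathcal G(B)$ of degree less than $p$.*

The proof is in the Appendix.

THEOREM 3.6. *Let $\mathcal X=[0,1]$, $m\ge2$, and $p\ge2$, and assume P1. Let $L_t$ be a Lipschitz constant for $s_t$ on $[-2B,2B]$. If*

$$p^2/\log p\ge C_mB\sigma^{-2}\sum_tL_t,\tag{3.1}$$

*then a measurable minimizer of (1.1) over the polynomials in $\mathcal G(B)$ of degree less than $p$ satisfies P2. Theorems 3.3 and 3.4 therefore apply to it under their remaining assumptions.*

PROOF. Replacing $g$ by the polynomial of Lemma 3.5 changes the objective by at most $\sigma^2$. ∎

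## 4. Application to the example.

Put $\kappa=\frac12\min_{|z|\le2B}E\rho''(e-z)$, which is positive, and take $s=\rho(y-g)/\kappa$. Assumption S1 is clear. Assumption S2 follows from Taylor's theorem and $E\rho'(e)=0$. Each $s_t$ has Lipschitz constant $1/(2\kappa)$, so Hoeffding's lemma gives S3 with $\sigma=1/(2\kappa)$. Condition (3.1) holds for large $n$ when $p_n^2/(n\log n)\to\infty$.

REMARK 4.1. The same verification works for quantile regression when the error density is bounded below near the relevant quantile, taken to be zero. For least squares $s_t(z)=z^2-2e_tz$, so S1–S3 hold for centered sub-Gaussian errors. In that case $\sum_tL_t=O(n)$ a.s., and the almost sure statements again extend to polynomials.

It remains to bound the moduli. In this section constants may depend on $B$, $\sigma$, and $\beta$. Write $\beta_1=\min(\beta,1)$. Beta, gamma, and Gaussian densities have three properties:

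(a) For all small $a$, each $x$ is an endpoint of an interval $J\subset\mathcal X$ of length $a$ on which $\beta\ge c\beta_1(x)$.

(b) $\int\beta^\eta<\infty$ for $0<\eta\le1$.

(c) Intervals of length $a\le1$ have probability $O(a^{c})$.

Almost surely, for large $n$, every interval whose expected number of design points exceeds $\log^2n$ contains at least a quarter of that number. This follows from Chernoff's bound for the $O(n^2)$ intervals between quantiles of order $i/n$, and the Borel–Cantelli lemma.

Take $J$ as in (a), with $na\beta_1(x)$ at least a fixed positive power of $n$, and cut it into $2m$ equal parts. Each part contains at least $cna\beta_1(x)$ design points. Given $v\in\mathcal G(B)$, choose in every second part the design point at which $|v|$ is least. These $m$ points are at least $a/(2m)$ apart, so interpolation at them gives

$$|D^\ell v(x)|^2\le Ca^{-2\ell}\Big[a^{2m}+\frac{1}{na\beta_1(x)}\sum_{|x_t-x|\le a}v(x_t)^2\Big].\tag{4.1}$$

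Where $\beta$ is bounded below, choose $a=(\log n/n)^{1/(2m+1)}$. Then $\omega(x,C\log n)=O[(\log n/n)^\alpha]$ uniformly. Theorem 3.4(ii) with $\tau=2\log n$, followed by the Borel–Cantelli lemma, proves (1.3).

For (1.2), choose $\eta\in(0,1)$ with $(1-\eta)^2>2m/(2m+1)$. By (b), the set $\{\beta<n^{\eta-1}\}$ has probability $O(n^{-(1-\eta)^2})=O(n^{-2\alpha})$. On this set we use $|D^\ell v|\le B$. Elsewhere take

$$a=(n\beta_1(x))^{-1/(2m+1)}\le a_n=n^{-\eta/(2m+1)}.$$

Integrating (4.1), and using $\beta_1^{-2\alpha}\beta\le\max(1,\beta)$, we obtain for the $L^2(\beta)$ norm

$$N(\omega(\cdot,1))^2\le Cn^{-2\alpha}\Big[1+\int\beta_1^{-2\alpha}\beta\Big]\le Cn^{-2\alpha},$$

$$\Omega(\tau)^2\le Cn^{-2\alpha}\Big[1+\tau\sup_y\int_{|x-y|\le a_n}\max(1,\beta)\,dx\Big].$$

By (c), the last bracket is bounded when $\tau=2\log n$. Theorem 3.4(i) and the Borel–Cantelli lemma prove (1.2).

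## 5. Proof of main theorems.

We cut $\mathcal X$ into intervals adapted to the estimation error, in the manner of Whitney (1934). We then show that large errors occur jointly on these intervals no more often than suitable independent rare events do. Finally, we use the same rare events to build priors under which no estimator can do better.

The idea of perturbing $\hat g$ locally toward $g^o$ is that of Schmidt-Hieber and Zamolodtchikov. The exponential weights we attach to it are familiar from decay estimates for elliptic equations.

Constants $c,C$ depend only on $m$ and $\delta$, and on $A$ where S4 is used. We rely on two published results.

**Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $V$ be a continuous process with $V(0)=0$ and sub-Gaussian increments for a seminorm. Suppose its index set contains $0$, has radius at most $a$, and is covered by $\exp(C/\epsilon)$ balls of radius $\epsilon a$ for each $\epsilon\le1$. Then

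$$P\{\sup|V|>C'a(1+y)\}\le2e^{-y^2},\qquad y\ge0.$$

**The selector theorem** (Park and Pham, 2024; conjectured by Talagrand). There is an absolute constant $L_0$ with the following property. Let $F$ be a finite-valued supremum of nonnegative additive set functions on a finite set. Let $X_\varpi$ contain each element independently with probability $\varpi\in(0,1)$. Then there is a family $\mathcal H$ of subsets, with

$$\sum_{H\in\mathcal H}\varpi^{|H|}\le1/2,$$

such that every set $S$ with $F(S)>L_0EF(X_\varpi)$ contains a member of $\mathcal H$.

We need some notation. For a closed dyadic interval $Q\subset\mathcal X$ of length $|Q|\le1$, let $Q^+$ and $Q^\circ$ be the sets of points of $\mathcal X$ within $|Q|/4$ and $|Q|/16$ of $Q$, respectively. By translating and dilating two fixed smooth functions with values in $[0,1]$, choose:

- $\varphi_Q$, equal to one within $|Q|/8$ of $Q$ and to zero at distance $|Q|/4$ or more;
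- $\zeta_Q$, equal to one on $Q$ and to zero at distance $|Q|/16$ or more.

Put

$$\|v\|_Q^2=\sigma^{-2}\sum_t\varphi_Q(x_t)v(x_t)^2,\qquad I_Q=B^2|Q|^2\|P_Q\|_Q^2,$$

where $P_Q$ is a monic polynomial of degree $m-1$ of least seminorm, with its zeros in $Q^+$. Also put

$$I(x,a)=\frac{B^2a^2}{\sigma^2}\min_P\sum_{|x_t-x|\le a}P(x_t)^2,\qquad h(x)=\sup\{a\le1:I(x,a)\le1\},$$

the minimum again being over monic $P$ of degree $m-1$.

The ratio $I(x,a)/a^2$ does not decrease when the interval $[x-a,x+a]$ is enlarged. It follows that $h$ is 1-Lipschitz. Since $I(x,a)\le nB^2a^{2m}/\sigma^2$,

$$h\ge\min\{1,(\sigma^2/nB^2)^{1/(2m)}\}.\tag{5.1}$$

For $u\in\mathcal G(2B)$ define

$$r(x)=\max_{0\le k<m}\big(|D^ku(x)|/2B\big)^{1/(m-k)},\qquad w=\max(r,h)\le1 .$$

Taylor's theorem gives $|D^ku(y)|\le2B(r(x)+|x-y|)^{m-k}$, so $r$ and $w$ are 1-Lipschitz. Let $\mathcal W(u)$ consist of the maximal dyadic intervals with $4m|Q|\le\min_Qw$. They tile $\mathcal X$ and, by (5.1), form a locally finite chain.

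LEMMA 5.1. *For $Q\in\mathcal W(u)$ we have $w\le11m|Q|$ on $Q^+$. Adjacent intervals differ in length by a factor of at most two. Moreover,*

$$I_Q\le(m!)^2\max(1,\|u\|_Q^2).\tag{5.2}$$

PROOF. The parent of $Q$ contains a point where $w<8m|Q|$. The Lipschitz property gives the first claim. For a neighbor $Q'$, the common endpoint gives $4m|Q'|\le11m|Q|$, so $|Q'|\le2|Q|$.

Let $x$ be the center of $Q$. If $w(x)=h(x)$, then $I_Q\le I(x,|Q|)\le1$.

Otherwise $r=r(x)\ge4m|Q|$, and $|D^ku(x)|=2Br^{m-k}$ for some $k<m$. On $Q^+$, the function $D^ku$ differs from its value at $x$ by at most

$$2Br^{m-k}\,\frac1{4m}\Big(1+\frac1{4m}\Big)^{m-1}\le Br^{m-k}.$$

Thus $|D^ku|\ge B|Q|^{m-k}$ on $Q^+$. Multiplying a monic polynomial by $(\cdot-x)^{m-1-k}$ shows that $\mu_{m-1}\le|Q|^{m-1-k}\mu_k$ for the seminorm $\|\cdot\|_Q$. Lemma 3.1 now gives $I_Q^{1/2}\le k!\,\|u\|_Q$. ∎

From now on $u=\hat g-g^o$ and $\mathcal W=\mathcal W(u)$.

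LEMMA 5.2. *For every nonempty finite set $G$ of dyadic intervals and every $y>0$,*

$$P\Big\{G\subset\mathcal W,\ \sum_{Q\in G}\|u\|_Q^2\ge y\Big\}\le\exp(C|G|-cy).$$

PROOF. *A weighted inequality.* By Lemma 5.1, the sets $\{\varphi_Q>0\}$ of nonadjacent members of $\mathcal W$ are disjoint. The functions

$$\psi_Q=\varphi_Q\Big/\sum_{Q'\in\mathcal W}\varphi_{Q'}$$

therefore form a partition of unity with $\varphi_Q/2\le\psi_Q\le\varphi_Q$ and $|D^i\psi_Q|\le C|Q|^{-i}$ for $i\le m$. For a given $Q$ there are at most nine possibilities for $\psi_Q$, determined by the lengths of its neighbors.

Suppose $G\subset\mathcal W$. Let $d(Q)$ be the number of steps along the chain from $Q$ to $G$. For $0<\epsilon\le1$ set

$$\chi=\sum_{Q\in\mathcal W}e^{-\epsilon d(Q)}\psi_Q .$$

Then $0<\chi\le1$. Neighboring coefficients have ratio at most $e^\epsilon$, and the $\psi_Q$ sum to one. Hence $|D^i\chi|\le C\epsilon\chi|Q|^{-i}$ on $Q$ for $1\le i\le m$.

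For $1\le i\le k\le m$ we also have $|D^{k-i}u|\le2Bw^i\le CB|Q|^i$ on $Q$. By Leibniz's rule we can fix $\epsilon=\epsilon(m,\delta)$ so that

$$|D^k(\chi u)-\chi D^ku|\le\delta B\chi,\qquad 0\le k\le m.$$

Assumption P1 then gives

$$|D^k(\hat g-\chi u)|\le(1-\chi)B+\chi(1-\delta)B+\delta B\chi=B.\tag{5.3}$$

So $\hat g-\chi u$ is feasible. Convexity gives $s_t((1-\chi)z)\le(1-\chi)s_t(z)$, and P2 yields

$$\sum_t\chi(x_t)\,s_t(u(x_t))\le\sigma^2.\tag{5.4}$$

*The noise on one interval.* For each dyadic $Q$ define

$$Z_Q=\sup_{\psi,v}\Big[\tfrac14\|v\|_Q^2-\sigma^{-2}\sum_t\psi(x_t)s_t(v(x_t))\Big]_+ .$$

Here $\psi$ runs over the possibilities for $\psi_Q$, and $v$ over the members of $\mathcal G(2B)$ that satisfy (5.2) in place of $u$. An empty supremum is zero.

By S3, the process $V(v)=\sigma^{-2}\sum_t\psi(x_t)\xi_t(v(x_t))$ has sub-Gaussian increments for $\|\cdot\|_Q$. If $Z_Q>z\ge1$, then S2 shows that some pair $(\psi,v)$ has

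$$|V(v)|>z+\|v\|_Q^2/4.$$

Let $a$ be the least of the numbers $2^i\sqrt z$, $i\ge0$, with $\|v\|_Q\le a$. Then $|V(v)|>a^2/16$ and $I_Q\le(m!)^2a^2$. For given $a$ and $\psi$, Lemma 3.2 and Dudley's inequality bound the probability of this event by $2e^{-ca^2}$, once $z\ge C$.

Summing over $a$ and $\psi$ gives $P(Z_Q>z)\le Ce^{-cz}$. Hence $E\exp(2c_0Z_Q)\le2$ for some constant $c_0>0$.

*Combining the intervals.* The collection $\{Q\in\mathcal W:d(Q)\le k\}$ is one of at most $9^{k|G|}$ deterministic collections, each with at most $(2k+1)|G|$ members. Let $Y_k$ be the maximum of $\sum Z_Q$ over these collections.

Each collection splits into two parts, within each of which the $Z_Q$ are independent. The Cauchy–Schwarz inequality therefore gives

$$E\exp(c_0Y_k)\le18^{(k+1)|G|}.$$

Put $\nu_k=(1-e^{-\epsilon})e^{-\epsilon k}$, so that $e^{-\epsilon d}=\sum_{k\ge d}\nu_k$. On the event $G\subset\mathcal W$, (5.2) and (5.4) give

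$$\tfrac14\sum_{Q\in G}\|u\|_Q^2\le1+\sum_{Q\in\mathcal W}e^{-\epsilon d(Q)}Z_Q\le1+\sum_{k\ge0}\nu_kY_k .$$

By Hölder's inequality, $E\exp(c_0\sum_k\nu_kY_k)\le e^{C|G|}$. Markov's inequality completes the proof. ∎

With the constants of Lemma 5.2, fix $K=\max\{1,(C+4)/c\}$. The *level* of $Q\in\mathcal W$ is the least integer $j\ge0$ with $\|u\|_Q^2\le K2^j$.

A *cell* of level $j\ge0$ is a pair $i=(Q,j)$, with $Q$ dyadic, such that

$$h\le11m|Q|\ \text{ on }Q^+,\qquad I_Q\le(m!)^2K2^j .$$

The set of cells is deterministic. By Lemma 5.1, each member of $\mathcal W$, paired with its level, is a cell. We give the cell $i=(Q,j)$ the cost $2^j$ and the probability $q_i=\exp(-2^j)$. A set of cells is *separated* if their intervals $Q^\circ$ are pairwise disjoint.

Let $\mathcal I$ be the set of cells with $j\ge1$ and $K2^{j-1}<4nB^2/\sigma^2$ for which $Q^+$ contains a design point. It is finite, by (5.1). Let $S\subset\mathcal I$ be the random set of cells of positive level arising from $\mathcal W$. Lemma 5.2 and the choice of $K$ give

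$$P(G\subset S)\le\prod_{i\in G}q_i^2\qquad\text{for all }G\subset\mathcal I.\tag{5.5}$$

LEMMA 5.3. *(i) A point belongs to $Q^\circ$ for at most $C_1(j+1)$ cells of level $j$.*

*(ii) Each cell $i=(Q,j)$ has nonrandom functions $v_{i0},\dots,v_{im}\in\mathcal G(B)$, supported in $Q^\circ$ and satisfying $\|v_{ik}\|_n^2\le2^j$, with the following property. If $Q$ belongs to $\mathcal W$ and has level $j$, then on $Q$*

$$|D^\ell u|\le Cb_i,\qquad\text{where } b_i=1_Q\sum_{k=0}^m|D^\ell v_{ik}| .$$

PROOF. (i) For $x\in Q^\circ$ we have $I(x,|Q|/16)\le I_Q\le C2^j$. Monotonic growth of $I(x,a)/a^2$ gives $h(x)\ge c2^{-j/2}|Q|$. Since also $h(x)\le11m|Q|$, only $C(j+1)$ lengths are possible. There are at most two intervals of each length.

(ii) On polynomials of degree at most $m$, use the Euclidean norm

$$\|\pi\|_*^2=B^{-2}|Q|^{-2m-1}\int_Q\pi^2\,dx+2^{-j}\|\pi\|_Q^2 .$$

Take an orthonormal basis $\pi_0,\dots,\pi_m$ and set $v_{ik}=c\,\zeta_Q\pi_k$. For small $c$, equivalence of norms on polynomials shows that these functions have the required bounds. Expansion in the basis gives

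$$|D^\ell\pi(x)|\le C\|\pi\|_*\,b_i(x),\qquad x\in Q.\tag{5.6}$$

Fix $x\in Q$ and write $P=P_Q$. Let $\pi$, of degree at most $m-1$, interpolate $u$ at $x$ and at the zeros of $P$, with multiplicities. Then

$$|u(y)-\pi(y)|\le2B|y-x||P(y)|,\qquad y\in Q^+.$$

We know that $|u|\le CB|Q|^m$ on $Q$, that $\|u\|_Q^2\le K2^j$, and that $I_Q\le C2^j$. Therefore each of the three polynomials

$$\pi,\qquad B|Q|P,\qquad B(\cdot-x)P$$

has $\|\cdot\|_*\le C$. If $\ell=0$, (5.6) finishes the proof. If $\ell\ge1$, it suffices by (5.6) to show that

$$|D^\ell(u-\pi)(x)|\le CB\big(|D^{\ell-1}P(x)|+|Q||D^\ell P(x)|\big).\tag{5.7}$$

Let $d_1\ge\dots\ge d_{m-1}$ be the distances from $x$ to the zeros of $P$. Order the interpolation nodes as $z_1\le\dots\le z_m$. Rolle's theorem gives $m-\ell$ zeros of $D^\ell(u-\pi)$, counted with multiplicity, the $k$th lying in $[z_k,z_{k+\ell}]$.

At least $m-k+1$ nodes lie within $d_k$ of $x$. Hence the $k$th most distant of these zeros is within $d_k$ of $x$. The interpolation remainder formula gives

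$$|D^\ell(u-\pi)(x)|\le2B\,d_1\cdots d_{m-\ell}.$$

We may assume $d=d_{m-\ell}>0$. Then $P(x+dy)=\pm d^{\ell-1}d_1\cdots d_{m-\ell}\,R(y)$, where

$$R(y)=\prod_{k\le m-\ell}(1+a_ky)\prod_{m-\ell<k\le m-1}(y+a_k),\qquad a_k\in[-1,1].$$

For every choice of the $a_k$, the polynomial $R$ has only real zeros and degree at least $\ell-1$. It vanishes at the origin to order at most $\ell-1$.

A multiple zero of the derivative of a real-rooted polynomial is a zero of the polynomial itself. So if $D^{\ell-1}R(0)$ and $D^\ell R(0)$ were both zero, $R$ would vanish at the origin to order at least $\ell+1$, which is impossible. By compactness,

$$|D^{\ell-1}R(0)|+|D^\ell R(0)|\ge c.$$

(Quantitative inequalities of this kind appear in Tao, 2023.) Since $d\le2|Q|$, this proves (5.7). ∎

For a set $G$ of cells, write $b_G=\sum_{i\in G}b_i$. Let $b^0$ be the sum of $b_i$ over all cells of level zero. For $G\subset\mathcal I$ put

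$$F(G)=\max\{N(b_H):H\subset G,\ H\text{ separated}\}.$$

This is a supremum of nonnegative additive set functions, so it is monotone and subadditive. Let $X$ contain each $i\in\mathcal I$ independently with probability $q_i$, and define

$$\mathcal M=N(b^0)+EF(X).$$

We shall bound the error of $\hat g$ from above, and the minimax risk from below, in terms of this one quantity.

LEMMA 5.4. *For $\tau\ge1$, $\;P\{N(D^\ell u)>C[\mathcal M+\Omega(\tau)]\}\le e^{-\tau}$.*

PROOF. We may assume $\mathcal M<\infty$, so that $F$ is finite. Alternate members of $\mathcal W$ give separated sets of cells. By Lemma 5.3,

$$N(D^\ell u)\le C[N(b^0)+2F(S)].\tag{5.8}$$

To apply the selector theorem we equalize the probabilities. Choose $0<\varpi<\min q_i$, and replace each $i\in\mathcal I$ by $k_i=\lceil q_i/\varpi\rceil$ copies. Define $F$ on sets of copies by projecting to $\mathcal I$. It is still a supremum of nonnegative additive functions, obtained by selecting one copy of each cell.

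The projection of $X_\varpi$ contains the cells independently, with probabilities at most $2q_i$. Splitting it at random into two parts shows that $EF(X_\varpi)\le2EF(X)$. Let $\mathcal H$ be the family supplied by the selector theorem. Its members are nonempty.

Form $\tilde S$ by choosing, independently and uniformly, one copy of each cell of $S$. The cost of a set is the sum of the costs of its members. By (5.5), every set $H$ of copies satisfies

$$P(H\subset\tilde S)\le\varpi^{|H|}e^{-\operatorname{cost}(H)}.$$

The probability is zero if $H$ contains two copies of one cell.

Remove members of $\mathcal H$ from $\tilde S$, one at a time, until the remainder contains none. The remainder has $F\le2L_0EF(X)$. The removed set $U$ is a disjoint union of members of $\mathcal H$, so

$$P\{\operatorname{cost}(U)>\tau\}\le e^{-\tau}\sum_{k\ge1}\Big(\sum_{H\in\mathcal H}\varpi^{|H|}\Big)^k\le e^{-\tau}.$$

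If a separated set $H$ has cost at most $\tau$, then for each $k$ the function $\sum_{i\in H}v_{ik}$ belongs to $\mathcal G(B)$ and has $\|\cdot\|_n^2\le\tau$. Hence $\operatorname{cost}(U)\le\tau$ implies $F(U)\le(m+1)\Omega(\tau)$. Subadditivity of $F$ and (5.8) finish the proof. ∎

The next lemma is a Bayes lower bound. It uses posterior resampling, a standard device that Mossel et al. (2025) apply to random sets obeying bounds like (5.5).

LEMMA 5.5. *Assume S4. Let finitely many $v_i\in\mathcal G(B)$ have disjoint supports and satisfy $\|v_i\|_n^2\le\tau_i$, where $\tau_i\ge1$. Let the $\theta_i$ be independent Bernoulli variables with means $\gamma_i=e^{-\tau_i/2}$. Then*

$$EN\Big(\sum_i\theta_iD^\ell v_i\Big)\le C\mathcal R .$$

PROOF. Use the prior $g_\theta=(2\sqrt A)^{-1}\sum_i\theta_iv_i$, which is supported in $\mathcal G(B/2)\subset\mathcal G((1-\delta)B)$. Let $\theta'$ be a further draw from the posterior. The data have the same joint law with $\theta'$ as with $\theta$. The triangle inequality through any estimator therefore gives

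$$EN(D^\ell g_\theta-D^\ell g_{\theta'})\le2\mathcal R .$$

Because the supports are disjoint, the posterior is a product, and

$$P(\theta_i'=0\mid y)=\frac{1-\gamma_i}{1-\gamma_i+\gamma_i\mathsf L_i},$$

where $\mathsf L_i$ is the likelihood ratio of the observations in the support of $v_i$.

Given $\theta_i=1$, Assumption S4 gives $E\log\mathsf L_i\le\tau_i/4$. The negative part of $\log\mathsf L_i$ has mean at most one. By Markov's inequality, $\log\mathsf L_i\le\tau_i/2+2$, that is, $\gamma_i\mathsf L_i\le e^2$, with probability at least $1/2$. Thus

$$E(|\theta_i-\theta_i'|\mid\theta)\ge c\,\theta_i.$$

Now apply $N(E|f|)\le EN(f)$ conditionally on $\theta$, again using the disjointness of the supports. ∎

PROOF OF THEOREM 3.3. We may assume $\mathcal R<\infty$. Lemma 5.5 with one function gives $\Omega(1)\le C\mathcal R$, and hence $\Omega(\tau)\le C\sqrt\tau\,\mathcal R$. By Lemma 5.4 it remains to show that $\mathcal M\le C\mathcal R$. The bound on the expectation then follows by integrating the tail.

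Let $H$ be a finite separated set of cells, and let $H'$ retain each member independently with probability $\sqrt{q_i}$. Applying Lemma 5.5 for each $k=0,\dots,m$ gives

$$EN(b_{H'})\le C\mathcal R .\tag{5.9}$$

For cells of level zero the retention probability is a constant, so (5.9) implies $N(b_H)\le C\mathcal R$. By Lemma 5.3(i), any finite set of such cells splits into at most $C_1$ separated sets: color the intervals greedily from left to right. Passing to an increasing limit gives $N(b^0)\le C\mathcal R$.

To bound $EF(X)$ we use a random thinning of the kind found in contention resolution (Chekuri, Vondrák, and Zenklusen, 2014). Generate $X$ in two stages. First let $X'$ contain each cell of $\mathcal I$ independently with probability $\sqrt{q_i}$. Then retain each member of $X'$ independently with probability $\sqrt{q_i}$.

Independently of both stages, let $T$ contain each cell independently with a small probability $\gamma$. Call a cell $i'\ne i$ a *rival* of $i$ if its interval is at least as long as that of $i$ and their sets $Q^\circ$ meet. Let $H$ consist of the members of $X'\cap T$ that have no rival in $X'\cap T$. This set is separated and is determined by $(X',T)$. Applying (5.9) conditionally on $(X',T)$ gives

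$$EN(b_{H\cap X})\le C\mathcal R .\tag{5.10}$$

List the separated subsets $G$ of $\mathcal I$ in nonincreasing order of $N(b_G)$, with ties broken once and for all. Let $G^*$ be the first one contained in $X$, so that $F(X)=N(b_{G^*})$.

If $G^*=G$ and $i'\notin G$, deleting $i'$ from $X$ leaves $G^*$ unchanged. By independence of the cells, it follows that $P(i'\in X\mid G^*=G)\le q_{i'}$. Given $X$, a cell $i'\notin X$ lies in $X'$ with probability at most $\sqrt{q_{i'}}$. Hence

$$P(i'\in X'\mid G^*=G)\le2\sqrt{q_{i'}},\qquad i'\notin G.$$

Let $i\in G$. None of its rivals belongs to $G$. The set $Q^\circ$ of a rival contains an endpoint of that of $i$, so $i$ has at most $2C_1(j+1)$ rivals of level $j$. Consequently

$$P(i\in H\mid G^*=G)\ge\gamma\Big[1-4C_1\gamma\sum_{j\ge1}(j+1)e^{-2^{j-1}}\Big]\ge\gamma/2$$

for a suitable constant $\gamma$. Conditioning on $G^*$, we conclude that

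$$EN(b_{H\cap X})\ge EN(b_{H\cap G^*})\ge(\gamma/2)\,EN(b_{G^*})=(\gamma/2)\,EF(X).$$

Together with (5.10), this gives $\mathcal M\le C\mathcal R$. ∎

PROOF OF THEOREM 3.4. A cell of level $j$ satisfies

$$b_i\le(m+1)\,\omega(\cdot,2^j)\le(m+1)2^{j/2}\omega(\cdot,1).$$

(i) Lemma 5.3(i) gives $b^0\le C\omega(\cdot,1)$. Separated cells have disjoint supports, so $F(X)^q\le\sum_{i\in X}N(b_i)^q$. Therefore

$$EF(X)^q\le C_1(m+1)^q\sum_{j\ge1}(j+1)2^{jq/2}e^{-2^j}\;N(\omega(\cdot,1))^q .$$

Thus $\mathcal M\le C(m,\delta,q)\,N(\omega(\cdot,1))$, and Lemma 5.4 applies.

(ii) By (5.1), the cells of $\mathcal I$ involve at most $\bar n=Cn\log(2+nB^2/\sigma^2)$ distinct intervals, where we take $C\ge2$. By (5.5), the probability that $S$ contains a cell with $2^j>\tau+\log\bar n$ is at most

$$2\bar n\,e^{-2(\tau+\log\bar n)}\le e^{-\tau}.$$

Outside this event, Lemma 5.3(ii) gives $|D^\ell u|\le C\omega(\cdot,\tau+\log\bar n)$ everywhere. The scaling property of $\omega$ gives the stated form. ∎

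REMARK 5.1. The optimization enters only through (5.3) and (5.4). This allows two extensions of Theorems 3.3 and 3.4.

First, (1.1) may carry further restrictions $(g,Dg,\dots,D^mg)(x)\in\mathcal K(x)$. It suffices that each $\mathcal K(x)$ be convex and contain the cube of half-width $\delta B$ about the true vector of derivatives. The calculation in (5.3) then shows that $\hat g-\chi u$ remains feasible. Monotonicity or curvature restrictions that hold with this margin can therefore be imposed.

Second, $s$ may be continuously differentiable instead of convex, with $\hat g$ any measurable local minimizer. The first-order condition gives (5.4) with $zs_t'(z)$ in place of $s_t(z)$. It then suffices to assume S2 and S3 for $zs_t'(z)$.

## APPENDIX

PROOF OF LEMMA 3.5. Let

$$\mathcal L_k=x(1-x)D^2+(k+1)(1-2x)D.$$

This is the Jacobi operator of the beta$(k+1,k+1)$ law. It generates a Markov semigroup, which contracts both the corresponding $L^2$ norm and the essential supremum (Bakry, Gentil, and Ledoux, 2014, Section 2.7.4).

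Expand $g=\sum_j\theta_j\phi_j$ in the orthonormal Legendre polynomials on $[0,1]$, and set

$$g_a=e^{a\mathcal L_0}g=\sum_je^{-aj(j+1)}\theta_j\phi_j .$$

Differentiation gives $D^k\mathcal L_0=[\mathcal L_k-k(k+1)]D^k$. Hence, for $k\le m$,

$$D^kg_a=e^{-ak(k+1)}e^{a\mathcal L_k}D^kg,\qquad g_a-g=\int_0^ae^{b\mathcal L_0}\mathcal L_0g\,db .$$

These identities hold for polynomials. They extend to $g$ because polynomials are dense in the Sobolev space $W^{m,2}[0,1]$ and $m\ge2$. It follows that $g_a\in\mathcal G(B)$ and $\sup|g_a-g|\le2aB$.

Take $a=(2m+4)p^{-2}\log p$, so that $e^{-aj^2}\le j^{-2m-4}$ for $j\ge p$. We have $|\theta_j|\le B$. Markov's polynomial inequality gives $\|\phi_j\|_{m,\infty}\le Cj^{2m+1/2}$ for $j\ge1$. The terms of $g_a$ with $j\ge p$ therefore have total $\|\cdot\|_{m,\infty}$ norm at most $CBp^{-2}$.

Delete these terms and divide by $1+Cp^{-2}$. The resulting polynomial lies in $\mathcal G(B)$ and is within $C_mBp^{-2}\log p$ of $g$. ∎

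REMARK A.1. Condition (3.1) is sufficient for every design, but we do not claim that it is necessary. Theorem 3.6 says nothing about degrees near the classical value $n^{1/(2m+1)}$.
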